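# THE INNER DIMENSION OF MULTIOBJECTIVE COMPOSED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a convex multiobjective composed problem, the $s$ objectives are increasing convex functions of $m$ convex inner criteria. We ask how small $m$ can be made when only the efficient frontier of a compact convex set is prescribed. For all $1\le d<s$ we construct a polyhedral frontier of dimension $d$ whose least $m$ is $\lceil ds/(d+1)\rceil+1$, so no bound in terms of $d$ alone exists. For $d=1$ we prove that this is exactly the worst case. An arc needs only two inner criteria, whereas a two-dimensional disc can need $\lceil s/2\rceil+1$ for every $s\ge4$. In the upper bounds for non-polyhedral frontiers the outer functions may take the value $+\infty$.

*Key words and phrases:* composed convex functions, efficient frontier, conjugate duality, dimension reduction, rank bounds.

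*Mathematics Subject Classification:* 90C29, 90C25, 90C46, 52A20.

## 1. Introduction

The many objectives of a convex problem are often computed from a few common quantities. Boţ, Vargyas and Wanka [3] developed conjugate duality for such problems, written as

$$(P)\qquad \underset{x\in\mathcal A}{\text{v-min}}\ f\big(F(x)\big),\qquad \mathcal A=\big\{x\in X: g\big(G(x)\big)\le 0\big\}.$$

Here $X$ is convex, and the inner maps $F:X\to\mathbf R^m$ and $G$ have convex components. The components of the outer maps $f:\mathbf R^m\to\mathbf R^s$ and $g$ are convex and componentwise increasing. The dual in [3] has a multiplier in $\mathbf R^m$ for each objective, so its size depends on the number $m$ of inner criteria.

This number belongs to the formulation, and very different formulations can have the same efficient frontier. We ask *how many inner criteria a given frontier needs* if all the data of $(P)$ may be chosen freely. We call the least number the *inner dimension*. It exceeds by one the least number of decision variables of a convex problem with that frontier.

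The inner dimension is at most $s$, and for a polyhedral frontier of dimension $d$ it is at least $d+1$. One might expect an upper bound in terms of $d$ as well. Indeed, a separable metric space of dimension $d$ embeds in $\mathbf R^{2d+1}$ [7]. Likewise, a simplicial complex of dimension $d$ is the nerve of a family of convex sets in $\mathbf R^{2d+1}$, by a theorem of Wegner and Perel'man (see [14]).

We show that there is no such bound, and we find the exact worst case in dimension one. For efficient frontiers of compact convex subsets of $\mathbf R^s$ we prove the following.

* For all $1\le d<s$, some polyhedral frontier of dimension $d$ has inner dimension $\lceil ds/(d+1)\rceil+1$. The lower bound persists under small perturbations (Theorem 4.1 and Corollary 3.1).
* Every frontier of dimension one has inner dimension at most $\lceil s/2\rceil+1$ (Theorem 5.1).
* Every arc has inner dimension $2$. For each $s\ge4$, some polyhedral disc has inner dimension $\lceil s/2\rceil+1$ (Theorem 5.2).

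We allow the outer functions to take the value $+\infty$ outside $F(\mathcal A)$. This strengthens the lower bounds and makes no difference for polyhedral frontiers. It is used only in the upper bounds for non-polyhedral ones.

The largest inner dimension of a $d$-dimensional frontier is therefore $\lceil s/2\rceil+1$ if $d=1$, and $s$ if $d<s\le 2d+1$. In the remaining cases we determine it only within a factor $1+1/d$.

The closest earlier question known to us is that of Billera and Bixby [2], continued by Kalai and Smorodinsky [9]. They study how many commodities a market needs in order to have a given Pareto surface. There the commodities are divided among the agents, while in $(P)$ all objectives are evaluated at the same vector. The papers [5] and [8] minimize the number of scores computed from given criteria, subject to preserving dominance or efficiency. They do not ask that the criteria be recovered as convex functions. A symmetric version of our examples leads to the antipodal sets of [4], [10] and [11], whose theory gives only bounds of order $\log s$ for fixed $d$ (Remark 4.2).

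Our main tool comes from conjugate duality for the scalarized problems. It turns the inner dimension into a minimum rank, much as the theorem of Yannakakis [15] does for the size of linear extended formulations.

Section 2 contains the definitions and the reduction to decision variables. The rank criterion is proved in Section 3 and applied to the examples in Section 4. Section 5 treats frontiers of dimension one, and then arcs and discs.

## 2. Notations and preliminary results

Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)^T$, and $t_+=\max\{t,0\}$. The dimension of a subset of $\mathbf R^s$ is its topological dimension. For $\psi:Z\to\mathbf R$ we write $\psi_Z^*(p)=\sup_{x\in Z}\{p^Tx-\psi(x)\}$.

DEFINITION 2.1. An *upper image* is a set $U=K+\mathbf R^s_+$ with $K\subseteq\mathbf R^s$ nonempty, compact and convex. Its *frontier* $E$ is the set of its minimal points. We call $U$ and $E$ *polyhedral* if $K$ can be taken to be a polytope. For $\lambda\in\mathbf R^s_+$ we put $v(\lambda)=\min_{z\in U}\lambda^Tz$.

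Clearly $E\subseteq K$. Compactness and separation give

$$U=E+\mathbf R^s_+=\{z:\lambda^Tz\ge v(\lambda)\ \text{ for all }\lambda\in\mathbf R^s_+\}.\tag{1}$$

In particular, $U$ and $E$ determine each other.

DEFINITION 2.2. A *representation* of $U$ with $m\ge1$ inner criteria consists of a convex set $\mathcal A$, a map $F:\mathcal A\to\mathbf R^m$ with convex components, and convex, componentwise increasing functions $f_1,\dots,f_s:\mathbf R^m\to\mathbf R\cup\{+\infty\}$, finite on $F(\mathcal A)$, such that

$$f\big(F(\mathcal A)\big)+\mathbf R^s_+=U.$$

The least possible $m$ is the *inner dimension* $m(U)$.

Every problem $(P)$ with upper image $U$ gives a representation. Taking $\mathcal A=K$ and identity maps shows that $m(U)\le s$.

DEFINITION 2.3. A *parametrization* of $U$ with $n\ge0$ variables is a map $\varphi:Z\to\mathbf R^s$ with convex components, defined on a convex set $Z\subseteq\mathbf R^n$, such that $\varphi(Z)+\mathbf R^s_+=U$.

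PROPOSITION 2.1. *The least number of variables of a parametrization of $U$ is $m(U)-1$. If $U$ is polyhedral, it has a representation with $m(U)$ inner criteria in which $\mathcal A$ is a polytope, $F$ is linear and $f$ is finite everywhere.*

PROOF. Given a representation, let $Y$ be the set of points of $F(\mathcal A)+\mathbf R^m_+$ at which $f$ is finite. It is convex, and $f(Y)+\mathbf R^s_+=U$ by monotonicity. Let $Z$ be the orthogonal projection of $Y$ onto the hyperplane $\mathbf 1^\perp$, and put

$$\varphi_i(x)=\inf\{f_i(x+t\mathbf 1):x+t\mathbf 1\in Y\},\qquad x\in Z.$$

These functions are convex, and they are finite because $U$ is bounded below. Each $f_i(x+t\mathbf 1)$ is nondecreasing in $t$, so one sequence of values of $t$ approaches all $s$ infima. Since $U$ is closed, $\varphi(x)\in U$. Moreover, $\varphi(x)\le f(y)$ whenever $x$ is the projection of $y\in Y$. Hence $\varphi$ is a parametrization with $m-1$ variables.

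Conversely, given a parametrization with $n$ variables, put $\mathcal A=Z$ and

$$F(x)=(x_1,\dots,x_n,-x_1-\dots-x_n)^T,\qquad f_i(y)=\inf\{\varphi_i(x):x\in Z,\ F(x)\ge y\}.$$

Each $f_i$ is convex, componentwise increasing and bounded below. As $F(x')\ge F(x)$ forces $x'=x$, we have $f\circ F=\varphi$. This is a representation with $n+1$ inner criteria.

Finally, let $U=\operatorname{conv}\{z^1,\dots,z^N\}+\mathbf R^s_+$, and choose $x^k\in Z$ with $\varphi(x^k)\le z^k$. On $\widetilde Z=\operatorname{conv}\{x^1,\dots,x^N\}$ define

$$\widetilde\varphi_i(x)=\min\Big\{\sum_k\theta_kz_i^k:\ \theta\ge0,\ \sum_k\theta_k=1,\ \sum_k\theta_kx^k=x\Big\}.$$

Then $\widetilde\varphi\ge\varphi$ and $\widetilde\varphi(x^k)\le z^k$, so $\widetilde\varphi$ is again a parametrization. Its components are polyhedral, hence have a common Lipschitz constant $c$ for the maximum norm. The functions

$$f_i(y)=\min_{x\in\widetilde Z}\Big\{\widetilde\varphi_i(x)+c\sum_{j=1}^{n+1}\big(y_j-F_j(x)\big)_+\Big\}$$

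are finite, convex and componentwise increasing. The components of $F$ sum to zero, so $\sum_j(F_j(x')-F_j(x))_+\ge\|x'-x\|_\infty$. Therefore $f\circ F=\widetilde\varphi$ on $\widetilde Z$. □

REMARK 2.1. In the polyhedral case $E\subseteq\widetilde\varphi(\widetilde Z)$ and $\widetilde\varphi$ is piecewise affine. Hence $m(U)\ge\dim E+1$.

We shall use three classical results. The first is the formula for the conjugate of a sum, evaluated at the origin. It is also the formula by which the objectives are separated in [3].

THEOREM 2.1 (cf. Theorem 16.4 in [13]). *Let $\psi_1,\dots,\psi_s$ be real convex functions on a nonempty convex set $Z\subseteq\mathbf R^n$, and let $v=\inf_Z\sum_i\psi_i$ be finite. Then there are $p^1,\dots,p^s\in\mathbf R^n$ with $\sum_ip^i=0$ and $-\sum_i(\psi_i)^*_Z(p^i)=v$.*

THEOREM 2.2 (Peleg [12]). *The set of minimal points of a closed convex subset of $\mathbf R^s$ is contractible whenever it is nonempty.*

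THEOREM 2.3 (cf. Theorem VI 4 in [7]). *In a separable metric space of dimension at most one, every continuous map from a closed subset to the circle extends continuously to the whole space.*

## 3. The inner dimension and the scalarized problems

The next definition records the Young–Fenchel minorants supplied by a dual solution, without referring to any particular formulation.

DEFINITION 3.1. Let $S\subseteq U$ and $\lambda\in\mathbf R^s_+$. A *splitting* of $\lambda$ on $S$ is a family of functions $h_1,\dots,h_s:S\to\mathbf R$ with

$$h_i(z)\le\lambda_iz_i,\qquad \sum_{i=1}^sh_i(z)=v(\lambda)\qquad(z\in S).$$

A linear space of functions on $S$ is *sufficient* if it contains the constants and, for every $\lambda\in\mathbf R^s_+$, all members of some splitting of $\lambda$.

Every splitting satisfies

$$0\le\lambda_iz_i-h_i(z)\le\lambda^Tz-v(\lambda),\tag{2}$$

because the $s$ middle terms are nonnegative and add up to the right-hand side.

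THEOREM 3.1. *Let $S\subseteq U$ satisfy $\operatorname{conv}S+\mathbf R^s_+=U$, and let $m\ge1$. The following statements are equivalent:*

(i) *$m(U)\le m$;*

(ii) *$S$ carries a sufficient space of dimension at most $m$;*

(iii) *every nonempty finite subset of $S$ carries a sufficient space of dimension at most $m$.*

PROOF. (i) ⇒ (ii). Take a parametrization $\varphi:Z\to\mathbf R^s$ with $n\le m-1$ variables. For each $z\in S$ choose $x(z)\in Z$ with $\varphi(x(z))\le z$. Since $\inf_Z\lambda^T\varphi=v(\lambda)$, Theorem 2.1 applies to the functions $\lambda_i\varphi_i$. Put

$$h_i(z)=(p^i)^Tx(z)-(\lambda_i\varphi_i)^*_Z(p^i).$$

These functions sum to $v(\lambda)$, and the Young–Fenchel inequality gives $h_i(z)\le\lambda_i\varphi_i(x(z))\le\lambda_iz_i$. So the span of $1,x_1(\cdot),\dots,x_n(\cdot)$ is sufficient.

(ii) ⇒ (i). Let $1,\pi_1,\dots,\pi_{m-1}$ span a sufficient space, and put $Z=\operatorname{conv}\pi(S)\subseteq\mathbf R^{m-1}$. For $x\in Z$ let $\varphi_i(x)$ be the infimum of $\sum_k\theta_kz^k_i$ over all ways of writing $x$ as a convex combination $\sum_k\theta_k\pi(z^k)$ with $z^k\in S$. The $\varphi_i$ are finite and convex, and $\operatorname{conv}S\subseteq\varphi(Z)+\mathbf R^s_+$.

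Each $\lambda$ has a splitting $h_i=a_i\circ\pi$ with $a_i$ affine. On $Z$ we then have $a_i\le\lambda_i\varphi_i$ and $\sum_ia_i=v(\lambda)$. Hence $\varphi(Z)\subseteq U$ by (1), and $\varphi$ is a parametrization with $m-1$ variables.

(ii) ⇒ (iii) follows by restriction.

(iii) ⇒ (ii). For $\lambda\in\mathbf R^s_+$ and $z\in S$, the set

$$\{h\in\mathbf R^s:h_i\le\lambda_iz_i\text{ for all }i,\ \mathbf 1^Th=v(\lambda)\}$$

is nonempty and compact. The product $Q$ of all these sets is compact, and a point of $Q$ is a choice of a splitting on $S$ for every $\lambda$.

For finite $S'\subseteq S$, let $Q(S')$ consist of the choices whose functions, together with $1$, span a space of dimension at most $m$ after restriction to $S'$. This set is nonempty by (iii). It is closed, being defined by the vanishing of determinants. Since $Q(S'\cup S'')\subseteq Q(S')\cap Q(S'')$, all these sets have a common point. The functions of this choice and $1$ span a space of dimension at most $m$ on $S$, because $m+1$ linearly independent functions remain independent on some finite subset. □

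COROLLARY 3.1. *If nonempty compact convex sets $K_\nu$ converge to $K$ in the Hausdorff metric, then*

$$m(K+\mathbf R^s_+)\le\liminf_{\nu\to\infty}m(K_\nu+\mathbf R^s_+).$$

PROOF. Let $m$ be the right-hand side. After passing to a subsequence, $m(K_\nu+\mathbf R^s_+)=m$ for all $\nu$. Take distinct $z^1,\dots,z^N\in K$ and points $z^k_\nu\in K_\nu$ with $z^k_\nu\to z^k$. Evaluating a sufficient space on $K_\nu$ at these points gives a subspace $V_\nu\subseteq\mathbf R^N$ of dimension at most $m$ that contains $\mathbf 1$. Along a subsequence, the $V_\nu$ converge in a Grassmannian to a subspace $V$.

Fix $\lambda$. The optimal values for $K_\nu$ converge to $v(\lambda)$, and by (2) the evaluated splittings are bounded. Any accumulation point is a splitting on $\{z^1,\dots,z^N\}$ with members in $V$. Thus $V$ is sufficient, and Theorem 3.1 applies with $S=K$. □

## 4. Frontiers with large inner dimension

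Fix $1\le d<s$ and $0<\varepsilon\le1/2$. Put

$$\gamma=\varepsilon+\varepsilon^2+\dots+\varepsilon^d,\qquad \eta=\varepsilon^{d+1},$$

so that $\varepsilon\le\gamma<1$. Define $z^1,\dots,z^s\in\mathbf R^s$ and an upper image by

$$z^k_i=\begin{cases}\eta,&i<k,\\-\gamma,&i=k,\\1,&i>k,\end{cases}\qquad U_{s,d}=\operatorname{conv}\{0,z^1,\dots,z^s\}+\mathbf R^s_+.$$

Let $C$ be the matrix with columns $z^1,\dots,z^s$, and let $\Delta=\{\beta\in\mathbf R^s_+:\mathbf 1^T\beta\le1\}$. Then $U_{s,d}=C\Delta+\mathbf R^s_+$. For an index set $I=\{i_0<\dots<i_d\}$, define vectors $\lambda^I$ and $\beta^I$ that vanish outside $I$ by

$$\lambda^I_{i_u}=\varepsilon^u,\qquad\beta^I_{i_u}=\varepsilon^{d-u},\qquad u=0,\dots,d.$$

LEMMA 4.1. (a) *The number $(\lambda^I)^Tz^k$ is zero for $k\in I$ and positive for $k\notin I$. In particular, $v(\lambda^I)=0$.*

(b) *The components of $C\beta^I$ are zero on $I$ and positive outside $I$.*

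(c) *Any $s-1$ of the vectors $z^k$ are linearly independent. If $s>d+1$, all $s$ of them are.*

(d) *The frontier of $U_{s,d}$ is the union of the simplices $\operatorname{conv}(\{0\}\cup\{z^k:k\in J\})$ with $|J|=d$. It has dimension $d$.*

PROOF. For $t=0,\dots,d$ we have

$$\eta\sum_{u=0}^{t-1}\varepsilon^u+\sum_{u=t+1}^d\varepsilon^u=\sum_{u=t+1}^{t+d}\varepsilon^u=\gamma\varepsilon^t.\tag{3}$$

This says that $(\lambda^I)^Tz^{i_t}=0$. With $d-t$ in place of $t$, it says that $(C\beta^I)_{i_t}=0$. The rest of (a) and (b) holds because the off-diagonal entries of $C$ are positive.

Since $\gamma+\eta=\varepsilon(1+\gamma)$, we have

$$(C\beta)_{i+1}-(C\beta)_i=(1+\gamma)(\beta_i-\varepsilon\beta_{i+1}).$$

So $C\beta=0$ implies $\beta_i=\varepsilon^{s-i}\beta_s$ for all $i$. If one component of $\beta$ vanishes, then all do. If $s>d+1$, then $0=(C\beta)_s=(\varepsilon^{d+1}+\dots+\varepsilon^{s-1})\beta_s$ also gives $\beta=0$. This proves (c).

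Write a minimal point as $C\beta$ with $\beta\in\Delta$ of smallest support. Suppose that the support contains a set $I$ of size $d+1$. Subtract the largest multiple of $\beta^I$ that leaves $\beta$ nonnegative. The result $\beta'\in\Delta$ has smaller support, and $C\beta'\le C\beta$ by (b). Minimality gives $C\beta'=C\beta$, a contradiction. So the frontier lies in the stated union.

Conversely, let $|J|=d$. The vector $\sum_{I\supset J}\lambda^I$ is strictly positive. By (a), the corresponding linear function is nonnegative on $U_{s,d}$ and zero on the simplex of $J$. Hence this simplex consists of minimal points. Its dimension is $d$ by (c). □

The lower bound rests on a rank estimate for almost triangular matrices. In contrast to the estimates for perturbed identity matrices in [1], the entries on one side of the diagonal may be much larger than the diagonal entries. The proof uses the classical device of a basis of maximal determinant.

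LEMMA 4.2. *Let $W=(w_{jk})$ be a real $s\times s$ matrix of rank $n$ with*

$$|w_{jj}|\ge\varepsilon,\qquad |w_{jk}|\le1\ \text{ for }k\le j,\qquad |w_{jk}|\le\eta\ \text{ for }k>j.$$

*Then $\varepsilon^{(d+1)n-ds}\le n^s$.*

PROOF. Write $w_{jk}=\ell_j(e_k)$, where $e_1,\dots,e_s$ span $\mathbf R^n$ and the $\ell_j$ are linear forms. For $j=1,\dots,s+1$ consider the list

$$B_j=(\eta e_1,\dots,\eta e_{j-1},e_j,\dots,e_s).$$

Let $D_j>0$ be the largest absolute value of a determinant of $n$ members of $B_j$. Then $D_{s+1}=\eta^nD_1$.

Fix $j\le s$. Choose members $y_1,\dots,y_n$ of $B_{j+1}$ that attain $D_{j+1}$, and write $e_j=\sum_t\alpha_ty_t$. The hypotheses give $|\ell_j|\le\eta$ on all of $B_{j+1}$. Therefore

$$\varepsilon\le|\ell_j(e_j)|\le\eta\sum_t|\alpha_t|,$$

and $|\alpha_t|\ge\varepsilon^{-d}/n$ for some $t$.

Replace this $y_t$ by $e_j$. All the resulting vectors belong to $B_j$. Indeed, if $\eta e_j$ occurs among $y_1,\dots,y_n$, it carries the only nonzero coefficient and is the vector replaced. The replacement multiplies the determinant by $\alpha_t$, so

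$$D_j\ge\frac{\varepsilon^{-d}}{n}D_{j+1}.$$

Multiplying these $s$ inequalities gives $\eta^{-n}\ge\varepsilon^{-ds}n^{-s}$, which is the assertion. □

THEOREM 4.1. *If $\varepsilon\le s^{-s}$, then*

$$m(U_{s,d})=\Big\lceil\frac{ds}{d+1}\Big\rceil+1.$$

PROOF. We begin with the lower bound. Let $m=m(U_{s,d})$. By Theorem 3.1, the set $\{0,z^1,\dots,z^s\}$ carries a sufficient space $V$ of dimension at most $m$.

For each $j$, let $I$ consist of the indices $j,j+1,\dots,j+d$, reduced modulo $s$ to $\{1,\dots,s\}$. Put $\lambda=\lambda^I$. Choose a splitting of $\lambda$ in $V$, and let $w_j$ be its $j$th member divided by $\lambda_j$. By (2) and Lemma 4.1(a), $w_j(0)=0$. Since $V$ contains the constants, the matrix $w_{jk}=w_j(z^k)$ has rank $n\le m-1$.

If $k\in I$, then (2) gives $w_{jk}=z^k_j$. If $k\notin I$, we claim that

$$\lambda^Tz^k=(1+\gamma)\lambda_jz^k_j.\tag{4}$$

When $j+d\le s$, we have $\lambda_j=1$ and the components $z^k_i$ with $i\in I$ are all equal, so (4) holds. Otherwise $I=\{1,\dots,t\}\cup\{j,\dots,s\}$ with $t=j+d-s$, and $t<k<j$. Then $\lambda_j=\varepsilon^t$ and $z^k_j=1$, and (3) gives

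$$\lambda^Tz^k=\eta\sum_{u=0}^{t-1}\varepsilon^u+\sum_{u=t}^d\varepsilon^u=(1+\gamma)\varepsilon^t.$$

This proves (4). Together with (2), it yields $-\gamma z^k_j\le w_{jk}\le z^k_j$ for $k\notin I$.

Thus $w_{jj}=-\gamma$, and $|w_{jk}|\le z^k_j$ for all $k\ne j$. Lemma 4.2 applies. If $(d+1)n<ds$, it gives $\varepsilon^{-1}\le n^s<s^s$, contrary to the choice of $\varepsilon$. Hence $m-1\ge n\ge ds/(d+1)$.

For the upper bound, put $\rho=\lfloor s/(d+1)\rfloor$ and choose disjoint index sets $I_1,\dots,I_\rho$ of size $d+1$. Let $\pi:\mathbf R^s\to\mathbf R^{s-\rho}$ be a linear map whose kernel is spanned by the vectors $\beta^{I_a}$. For $\beta\in\Delta$ put

$$\underline\beta=\beta-\sum_{a=1}^{\rho}\Big(\min_{k\in I_a}\frac{\beta_k}{\beta^{I_a}_k}\Big)\beta^{I_a}.$$

This vector lies in $\Delta$, depends only on $\pi(\beta)$, and has the same image under $\pi$. By Lemma 4.1(b), $C\underline\beta\le C\beta$. Consequently the convex functions

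$$\varphi_i(x)=\min\{(C\beta)_i:\beta\in\Delta,\ \pi(\beta)=x\},\qquad x\in\pi(\Delta),$$

satisfy $\varphi(\pi(\beta))=C\underline\beta\in U_{s,d}$. They form a parametrization with $s-\rho=\lceil ds/(d+1)\rceil$ variables, and Proposition 2.1 completes the proof. □

COROLLARY 4.1. *If $1\le d<s\le2d+1$, the largest inner dimension of an upper image in $\mathbf R^s$ with a $d$-dimensional frontier is $s$.*

PROOF. Here $\lfloor s/(d+1)\rfloor=1$, so Theorem 4.1 attains the general bound $m(U)\le s$. □

REMARK 4.1. The very small value of $\varepsilon$ serves only to obtain the exact formula. For $\varepsilon=s^{-p}$ with $p\ge1$, the same proof gives

$$m(U_{s,d})\ge1+\frac{d-1/p}{d+1}\,s.$$

For fixed $d$, a linear lower bound thus holds already when the ratios between the data are polynomial in $s$.

REMARK 4.2. The asymmetry of the data is what gives a linear bound. Put $\varepsilon=1$ in the definitions. In a splitting of $\lambda^I$, add the members with $i\notin I$, which are nonpositive, to one of the others. The functions $(1-h_i)/(d+1)$, $i\in I$, then map all $z^k$ into a $d$-simplex, and map those with $k\in I$ to its vertices. This is antipodality of rank $d$ in the sense of [11], which for $d=1$ is the notion studied in [4]. For fixed $d$, such configurations of $s$ points exist in dimension $O(\log s)$; see [10] and [11].

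## 5. Special cases

### 5.1. Frontiers of dimension one

We now show that the examples with $d=1$ are extremal. No polyhedrality or smoothness is assumed. Throughout this subsection, $U$ is an upper image whose frontier satisfies $\dim E\le1$.

LEMMA 5.1. *Any two distinct points of $E$ are joined by exactly one arc in $E$. If $b$ is an inner point of the arc joining $a$ and $c$, then*

$$b-a\le\mu(c-b)\quad\text{for some }\mu>0.\tag{5}$$

PROOF. By Theorem 2.3, a simple closed curve in $E$ would be a retract of $E$. This is impossible, because $E$ is contractible by Theorem 2.2. So two points are joined by at most one arc.

Let $D=\operatorname{conv}\{a,c\}-\mathbf R^s_+$. The set $U\cap D$ is closed and convex, and its set of minimal points is $E\cap D$. By Theorem 2.2 the latter is path connected, so it contains an arc from $a$ to $c$.

Every inner point $b$ of this arc therefore satisfies $b\le(1-\theta)a+\theta c$ for some $\theta\in[0,1]$. The values $0$ and $1$ are excluded, since $a$ and $c$ are minimal and differ from $b$. Take $\mu=\theta/(1-\theta)$. □

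By a *tree in $E$* we mean a finite tree with at least one edge, embedded in $E$ so that its edges are arcs. The next proof covers a tree with $L$ leaves by $\lceil L/2\rceil$ paths. This idea is familiar from isometric embeddings of trees in rectilinear space [6]. Here there is no metric, and each path receives its own scale.

LEMMA 5.2. *Let $T$ be a tree in $E$ with vertex set $S$ and $L$ leaves. Then $L\le s$, and $S$ carries a sufficient space of dimension at most $\lceil L/2\rceil+1$.*

PROOF. Let $(a^0,\dots,a^N)$ be any path in $T$. Applying (5) to consecutive triples, we can choose $\tau_1,\dots,\tau_N>0$ successively so that the slope vectors $\sigma^k=(a^k-a^{k-1})/\tau_k$ satisfy

$$\sigma^1\le\sigma^2\le\dots\le\sigma^N.\tag{6}$$

Let $a$ be a leaf and $b$ its neighbour. As $a$ is minimal, $a_i<b_i$ for some $i$. By (6), the $i$th coordinate increases strictly along every path starting at $a$. So $a$ is the only minimizer of this coordinate on $S$. Distinct leaves thus have distinct indices $i$, and $L\le s$.

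*Construction of the space.* Repeat one leaf if $L$ is odd. Pair the leaves so that the total number of edges of the connecting paths is as large as possible. These $\lceil L/2\rceil$ paths cover $T$. Otherwise some edge would have a pair on each side, and exchanging partners between the two pairs would increase the total.

Discard any path without edges. Orient each remaining path $P$, and fix numbers $\tau_k$ and slopes $\sigma^k$ for it as in (6). Assign every edge of $T$ to exactly one of the paths containing it.

Since $T$ is a tree, a function on $S$ can have arbitrarily prescribed increments along the edges. Let $t_P:S\to\mathbf R$ increase by $\tau_k$ along the $k$th edge of $P$ if that edge is assigned to $P$, and have increment zero along all other edges. Let $V$ be the span of $1$ and the functions $t_P$.

*Construction of the splittings.* The weight $0$ has the zero splitting. Let $\lambda\ge0$ be nonzero, and let $z^*$ minimize $\lambda^Tz$ on $S$.

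Consider one of the paths $P=(a^0,\dots,a^N)$, and let $a^j$ be its vertex nearest to $z^*$ in $T$. By (6), $\lambda^Tz$ is nondecreasing along every path starting at $z^*$. Hence $a^j$ minimizes $\lambda^Tz$ among the vertices of $P$. It follows that there is $\kappa^P\in\mathbf R^s$ with

$$\lambda^T\kappa^P=0,\qquad \sigma^k\le\kappa^P\ \text{ for }k\le j,\qquad \kappa^P\le\sigma^k\ \text{ for }k>j.\tag{7}$$

Indeed, if $0<j<N$, then $\lambda^T\sigma^j\le0\le\lambda^T\sigma^{j+1}$, and a suitable convex combination of $\sigma^j$ and $\sigma^{j+1}$ works. If $j=0$, subtract a nonnegative multiple of $\mathbf 1$ from $\sigma^1$. If $j=N$, add one to $\sigma^N$.

Define $H:S\to\mathbf R^s$ by

$$H(z)=z^*+\sum_P\big(t_P(z)-t_P(z^*)\big)\kappa^P.$$

Its components lie in $V$, and $\lambda^TH$ is constant with value $\lambda^Tz^*$.

We claim that $H(z)\le z$ on $S$. Equality holds at $z^*$. Traverse an edge away from $z^*$, and suppose that it is the $k$th edge of the path $P$ to which it is assigned. If $k>j$, it is traversed forwards, and the increments of $H$ and $z$ are $\tau_k\kappa^P$ and $\tau_k\sigma^k$. If $k\le j$, it is traversed backwards, and the increments are $-\tau_k\kappa^P$ and $-\tau_k\sigma^k$. In both cases (7) shows that the increment of $H$ is at most that of $z$. This proves the claim.

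Finally, take the functions $\lambda_iH_i$ and subtract the constant $\lambda^Tz^*-v(\lambda)\ge0$ from one of them. The result is a splitting of $\lambda$ in $V$. □

THEOREM 5.1. *If the frontier of an upper image $U\subseteq\mathbf R^s$ has dimension at most one, then*

$$m(U)\le\lceil s/2\rceil+1.$$

*For every $s\ge2$, equality holds for a frontier consisting of $s$ segments with a common endpoint.*

PROOF. If $E$ is a point, then $m(U)=1$. Otherwise every finite subset of $E$ lies in the vertex set of a tree in $E$. To construct it, start with one arc. For each point not yet covered, follow an arc from it towards the existing tree up to the first contact. Subdivide edges where necessary.

By Lemma 5.2, every finite subset of $E$ therefore carries a sufficient space of dimension at most $\lceil s/2\rceil+1$. Theorem 3.1 with $S=E$ gives the bound. The case of equality is $U_{s,1}$ with $\varepsilon=s^{-s}$, by Lemma 4.1 and Theorem 4.1. □

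In terms of decision variables, every such frontier comes from a convex problem with $\lceil s/2\rceil$ variables, and in general from none with fewer. For polyhedral frontiers, Proposition 2.1 shows that Theorem 5.1 holds with finite outer functions, as assumed in [3].

### 5.2. Arcs and discs

For $s\ge3$ the extremal curves above have a branch point. The last theorem shows that excluding branching removes the obstruction in dimension one, but not in dimension two.

THEOREM 5.2. (a) *If the frontier of an upper image $U$ is an arc, then $m(U)=2$.*

(b) *For every $s\ge4$ there is a polyhedral upper image $U\subseteq\mathbf R^s$ with $m(U)=\lceil s/2\rceil+1$ whose frontier is homeomorphic to a closed two-dimensional disc.*

PROOF. (a) Every tree in an arc has two leaves, so Lemma 5.2 and Theorem 3.1 give $m(U)\le2$. By Proposition 2.1, $m(U)=1$ only if the frontier is a point.

(b) Take the vectors $z^k$ of Section 4 with $d=1$ and $\varepsilon=s^{-s}$. Read indices modulo $s$, and call $k$ and $k+1$ *neighbours*. Obtain $\widetilde z^k$ from $z^k$ by multiplying its component $k+1$ by $1-\delta$, where $0<\delta<1$. Let $\widetilde C$ have the columns $\widetilde z^k$, and put $U=\widetilde C\Delta+\mathbf R^s_+$.

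For small $\delta$ these columns are linearly independent by Lemma 4.1(c). Also, $m(U)\ge\lceil s/2\rceil+1$ by Theorem 4.1 and Corollary 3.1.

If $k\ne l$ are not neighbours, the entries of $C$ with both indices in $\{k,l\}$ are unchanged. Hence

$$\widetilde C\beta^{\{k,l\}}\ge0.\tag{8}$$

The upper bound in Theorem 4.1 can therefore be repeated with the disjoint pairs $\{k,k+\lfloor s/2\rfloor\}$, $1\le k\le\lfloor s/2\rfloor$. It gives $m(U)\le\lceil s/2\rceil+1$.

By (8) and the support reduction in the proof of Lemma 4.1(d), every minimal point lies in one of the triangles

$$T_j=\operatorname{conv}\{0,\widetilde z^j,\widetilde z^{j+1}\},\qquad j=1,\dots,s.$$

It remains to show that these triangles consist of minimal points. Let $J=\{j,j+1\}$. The matrix $A=(\widetilde z^k_i)_{k,i\in J}$ has diagonal entries $-\varepsilon$ and positive off-diagonal entries with product $(1-\delta)\varepsilon^2$. So $-A^{-1}$ has positive entries. For each $l\notin J$ there is consequently a vector $\lambda^l$, positive on $J\cup\{l\}$ and zero elsewhere, that is orthogonal to $\widetilde z^j$ and $\widetilde z^{j+1}$.

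Clearly $(\lambda^l)^T\widetilde z^k>0$ for $k\notin J\cup\{l\}$. Since $s\ge4$, some element of $J$ is not a neighbour of $l$, and (8) then gives $(\lambda^l)^T\widetilde z^l\ge0$. Thus the strictly positive vector $\sum_{l\notin J}\lambda^l$ defines a linear function that is nonnegative on $U$ and zero on $T_j$.

The frontier is therefore $T_1\cup\dots\cup T_s$. By linear independence, this is a cone over a simple closed polygon, hence a disc. □

REMARK 5.1. We do not know whether $\lceil ds/(d+1)\rceil+1$ is also an upper bound when $d\ge2$ and $s\ge2d+2$. In the first open case, $d=2$ and $s=6$, the largest inner dimension is either $5$ or $6$.

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.*, **18** (2009), 3–15.

[2] L. J. Billera and R. E. Bixby, A characterization of Pareto surfaces, *Proc. Amer. Math. Soc.*, **41** (1973), 261–267.

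[3] R. I. Boţ, E. Vargyas and G. Wanka, Conjugate duality for multiobjective composed optimization problems, *Acta Math. Hungar.*, **116** (2007), 177–196.

[4] L. Danzer and B. Grünbaum, Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee, *Math. Z.*, **79** (1962), 95–99.

[5] *Dimension reduction for comparison and optimization*, preprint, arXiv:2612.42036.

[6] F. Hadlock and F. Hoffman, Manhattan trees, *Utilitas Math.*, **13** (1978), 55–67.

[7] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press (Princeton, 1941).

[8] A. Kabra, M. Karzand, T. Lechner, N. Srebro and S. Wang, Score design for multi-criteria incentivization, arXiv:2410.06290.

[9] E. Kalai and M. Smorodinsky, On a game theoretic notion of complexity for compact convex sets, *Proc. Amer. Math. Soc.*, **49** (1975), 416–420.

[10] L. Lami, D. Goldwater and G. Adesso, A post-quantum associative memory, *J. Phys. A*, **56** (2023), 455304.

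[11] M. Naszódi, Zs. Szilágyi and M. Weiner, Higher rank antipodality, arXiv:2307.16857.

[12] B. Peleg, Topological properties of the efficient point set, *Proc. Amer. Math. Soc.*, **35** (1972), 531–536.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press (Princeton, 1970).

[14] M. Tancer, $d$-representability of simplicial complexes of fixed dimension, arXiv:1107.1170.

[15] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.*, **43** (1991), 441–466.
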